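# WORST-CASE PERFORMANCE OF PRE-CONDITIONED NULLSPACE ESTIMATION FOR GENERAL NOISE

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NullSpace Estimator (NSE) fits a rank-$r$ matrix to data in colored noise using one weighted linear solve for the nullspace. It is efficient at high Signal-to-Noise Ratio (SNR). We ask how far its fit can be from the global optimum at an arbitrary SNR. Consider the SVD pre-conditioned NSE with $r\ge2$ and a noise covariance of condition number at most $\kappa$. The worst-case ratio of attained to optimal cost is shown to be exactly $\kappa$ for $\kappa\le4$ and exactly $(1+\kappa/4)^2$ for $\kappa\ge4$, whatever the matrix size. If the weighting is updated and the solve is repeated once, the worst-case ratio grows linearly with the nullspace dimension, for every $\kappa>1$. We also give a diagonal loading rule that retains efficiency and guarantees the ratio $\min\{\kappa,1+11\kappa/\gamma\}$, where $\gamma^2$ is an SNR computed from the data. For $\gamma>1$, this is optimal up to a constant factor among estimators that are equivariant under sign changes of rows and columns.**

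## I. Introduction

The truncated Singular Value Decomposition (SVD) gives the Maximum Likelihood (ML) estimate of a low-rank matrix in white Gaussian noise. For other noise colors one must solve a weighted low-rank approximation problem, which is NP-hard [2] and is usually attacked by local search [3], [4]. Viberg and McKelvey [1] proposed a non-iterative alternative, the NullSpace Estimator (NSE). It freezes the weighting matrix of the concentrated ML criterion at an initial estimate, so that the nullspace follows from linear least squares. They showed that nothing is lost, to first order, as the noise tends to zero.

Two questions arise. How much can the freezing cost when the noise is not small? And is it safer to update the weighting and solve again? We answer both for the SVD pre-conditioned estimator, called NSE-V in [1].

For $r\ge2$ we find its exact worst-case ratio to the optimal cost. It equals the guarantee of the truncated SVD up to the condition number $\kappa=4$, and grows quadratically thereafter. Re-weighting makes the worst case worse: for fixed $\kappa>1$ and $k\le r$, the ratio after $k$ solves is of order $n^{k-1}$, where $n$ is the nullspace dimension. We then determine, up to a constant factor, how the ratio of one solve falls with the SNR. That analysis leads to a loaded NSE with the same complexity and a much better guarantee. Earlier work is discussed in Section V.

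## II. Problem Formulation

The data are $\mathbf Y=\mathbf X+\mathbf E\in\mathbb R^{M\times N}$, where $\mathbf X$ has rank $r$ and $M\ge N>r\ge1$. Put $n=N-r$. The covariance of $\mathrm{vec}(\mathbf E)$ is known and positive definite, and we regard it as a linear map $\mathcal C$ on matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\mathbf Z\|^2_{\mathcal C^{-1}}=\langle\mathbf Z,\mathcal C^{-1}\mathbf Z\rangle$. The optimal cost is

$$V_*=\min_{\operatorname{rank}\mathbf Z\le r}\|\mathbf Y-\mathbf Z\|^2_{\mathcal C^{-1}}.\tag{1}$$

For a full-rank $\mathbf N\in\mathbb R^{N\times n}$, let $\mathcal C_{\mathbf N}$ be the covariance of $\mathbf{EN}$. The best fit $\hat{\mathbf X}=\mathbf Y-\boldsymbol\Delta$ satisfying $\hat{\mathbf X}\mathbf N=\mathbf 0$ has the cost [1, eq. (30)]

$$V(\mathbf N)=\min_{\boldsymbol\Delta\mathbf N=\mathbf{YN}}\|\boldsymbol\Delta\|^2_{\mathcal C^{-1}}=\|\mathbf{YN}\|^2_{\mathcal C_{\mathbf N}^{-1}}.\tag{2}$$

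A feasible $\boldsymbol\Delta$ is the minimizer if and only if $\mathcal C^{-1}\boldsymbol\Delta=\mathbf Z\mathbf N^T$ for some $\mathbf Z$.

### A. The Estimator

Throughout, the singular values of $\mathbf Y$ are assumed to satisfy $s_r>s_{r+1}>0$. This holds almost surely for Gaussian noise. As in [1, Remark 1], multiply $\mathbf Y$ by its matrix of right singular vectors and transform $\mathcal C$ accordingly. The eigenvalues of $\mathcal C$ are unchanged, and

$$\mathbf Y=[\mathbf Y_1\ \mathbf Y_2],\qquad\mathbf Y_1^T\mathbf Y_2=\mathbf 0,$$

where $\mathbf Y_1$ carries the $r$ largest singular values. For a positive definite $\mathcal B$, a *weighted solve* is the linear problem

$$J=\min_{\mathbf N_1}\|\mathbf{YN}\|^2_{\mathcal B^{-1}},\qquad\mathbf N=\begin{bmatrix}\mathbf N_1\\\mathbf I_n\end{bmatrix}.\tag{3}$$

The unweighted solution $\mathbf N^{(0)}$ has $\mathbf N_1=\mathbf 0$. Let $\mathbf N^{(k)}$ solve (3) with $\mathcal B=\mathcal C_{\mathbf N^{(k-1)}}$. By *the NSE* we mean $\mathbf N^{(1)}$ followed by the fit (2). It uses $\mathcal B=\mathcal C_{22}$, the covariance of the last $n$ noise columns.

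At the solution of (3), write $\mathbf T=\mathbf{YN}$ and $\boldsymbol\Lambda=\mathcal B^{-1}\mathbf T$. Both are non-zero, and the normal equations give

$$\mathbf Y_1^T\boldsymbol\Lambda=\mathbf 0,\qquad J=\langle\boldsymbol\Lambda,\mathcal B\boldsymbol\Lambda\rangle=\langle\boldsymbol\Lambda,\mathbf Y_2\rangle.\tag{4}$$

### B. Performance Measures

The *ratio* of an estimate is $\|\mathbf Y-\hat{\mathbf X}\|^2_{\mathcal C^{-1}}/V_*$. We study it in terms of a bound $\kappa$ on the condition number of $\mathcal C$, and of

$$\gamma=s_r/\|\mathbf Y_2\|,$$

whose square is an empirical SNR. Ratios are invariant to scaling, so we normalize $\mathcal I\le\mathcal C\le\kappa\mathcal I$ unless stated otherwise. The Eckart-Young theorem then gives

$$\|\mathbf Y_2\|^2/\kappa\le V_*\le\|\mathbf Y_2\|^2.\tag{5}$$

Since $[\mathbf 0\ \mathbf T]$ is feasible in (2), we also have

$$V(\mathbf N)\le\|[\mathbf 0\ \mathbf T]\|^2_{\mathcal C^{-1}}\le\|\mathbf T\|^2.\tag{6}$$

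By (5), the truncated SVD has ratio at most $\kappa$. Its worst case remains of this order however large $\gamma$ is. For example, take $r=1$ and $\mathbf Y=\mathrm{diag}(\gamma,1)$. Let $\mathcal C$ have eigenvalue $\kappa$ along $(\mathbf e_1+\mathbf e_2)\mathbf e_2^T$ and $1$ elsewhere, where $\mathbf e_i$ is the $i$th unit vector. The SVD then costs at least $1/2$, while $V_*\le2/\kappa$.

## III. Worst-Case Performance

### A. One Weighted Solve

For later use we allow $\mathcal B=\mathcal C_{22}+\delta\mathcal I$ with $\delta\ge0$. The NSE corresponds to $\delta=0$. Define

$$\mathbf A=[\mathbf 0\ \boldsymbol\Lambda]/\|\boldsymbol\Lambda\|,\qquad m=\langle\mathbf A,\mathcal C\mathbf A\rangle\ge1,\qquad\mathcal D=\mathcal C-\mathcal I\ge0.$$

By (4), $\|\boldsymbol\Lambda\|\le\|\mathbf Y_2\|/(m+\delta)$. Let $\mathcal P$ set the first $r$ columns of a matrix to zero. Then $[\mathbf 0\ \mathbf T]=\|\boldsymbol\Lambda\|\,\mathbf H$, where

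$$\mathbf H=(m+\delta)\mathbf A+\mathbf F,\qquad\mathbf F=\mathcal P\mathcal D\mathbf A-(m-1)\mathbf A.$$

Thus (6) yields

$$V(\mathbf N)\le\|\mathbf Y_2\|^2\,\frac{\|\mathbf H\|^2_{\mathcal C^{-1}}}{(m+\delta)^2}.\tag{7}$$

If $m=1$, then $\mathcal D\mathbf A=\mathbf F=\mathbf 0$ and $V(\mathbf N)\le\|\mathbf Y_2\|^2$, which implies (9) and (10) below. Assume therefore that $m>1$, and put $f=\|\mathbf F\|^2$. Since $\mathbf F\perp\mathbf A$ and $\mathcal P\mathbf F=\mathbf F$,

$$\|\mathbf H\|^2=(m+\delta)^2+f,\qquad\langle\mathbf H,\mathcal D\mathbf A\rangle=(m+\delta)(m-1)+f.$$

Convexity of $1/x$ on $[1,\kappa]$ gives $\mathcal C^{-1}\le\mathcal I-\mathcal D/\kappa$. The Cauchy-Schwarz inequality gives $\langle\mathbf H,\mathcal D\mathbf H\rangle\ge\langle\mathbf H,\mathcal D\mathbf A\rangle^2/(m-1)$. Consequently,

$$\|\mathbf H\|^2_{\mathcal C^{-1}}\le(m+\delta)^2+f-\frac{[(m+\delta)(m-1)+f]^2}{\kappa(m-1)}.\tag{8}$$

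The numerator in (8) is at least $4(m+\delta)(m-1)f$, so

$$V(\mathbf N)\le\|\mathbf Y_2\|^2\quad\text{whenever }\kappa\le4(1+\delta).\tag{9}$$

For $\delta=0$, put $y=m(m-1)+f$. The right side of (8) becomes $m+y-y^2/(\kappa(m-1))$, which is at most $m+\kappa(m-1)/4$. With $v=1/m$, we obtain

$$\frac{V(\mathbf N^{(1)})}{\|\mathbf Y_2\|^2}\le v+\frac\kappa4v(1-v)\le\frac{(1+\kappa/4)^2}{\kappa}.\tag{10}$$

Combining (9) and (10) with (5) proves the upper bound in our main result.

**Theorem 1:** For all data and all $\mathcal C$ of condition number at most $\kappa$, the ratio of the NSE is at most

$$\rho(\kappa)=\begin{cases}\kappa,&1\le\kappa\le4,\\(1+\kappa/4)^2,&\kappa\ge4.\end{cases}$$

For every $M\ge N>r\ge2$, the supremum of the ratio equals $\rho(\kappa)$. It is approached with white noise plus clutter whose covariance has rank at most two.

*Proof:* The matching examples are given in Appendix A.

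**Remark 1** One iteration of Alternating Least Squares (ALS) after the NSE sufficed in the simulations of [1]. In the worst case, however, the ratio for $r\ge2$ remains $(1+o(1))\kappa^2/16$ as $\kappa\to\infty$, after any number of ALS iterations. Indeed, ALS never increases the cost, and Appendix B gives data for which the NSE output is an ALS fixed point with this ratio. We do not claim that this point is a local minimum. □

### B. Re-Weighting

The weighting used by the NSE is evaluated at $\mathbf N^{(0)}$, which ignores the noise color. It is therefore tempting to continue to $\mathbf N^{(2)},\mathbf N^{(3)},\dots$

Let $\nu_k$ be the squared spectral norm of $\mathbf N^{(k)}$, so that $\nu_0=1$. In solve number $k$ we have $\mathcal I\le\mathcal B\le\kappa\nu_{k-1}\mathcal I$. Comparison with $\mathbf N_1=\mathbf 0$ in (3) gives $\|\mathbf T\|^2\le\kappa\nu_{k-1}\|\mathbf Y_2\|^2$. Since $\|\mathbf Y_2\|^2\le ns_r^2$,

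$$\nu_k\le1+\|\mathbf T\|^2/s_r^2\le(1+\kappa n)\nu_{k-1}.$$

Together with (5) and (6), this gives a bound that depends on the dimension as soon as $k\ge2$. The dependence cannot be removed.

**Theorem 2:** The ratio of $\mathbf N^{(k)}$ is at most $\kappa^2(1+\kappa n)^{k-1}$. Conversely, let $2\le k\le r$, $\kappa>1$ and $h>1$, and put $c=(\kappa-1)/(\kappa-1+2k)$. If $n-1\ge h^2/c^2$, there are data with $s_r/s_{r+1}=h$, and a covariance of condition number at most $\kappa$, such that

$$\frac{V(\mathbf N^{(k)})}{V_*}\ge\frac{c^{2k}}{2\kappa}\left(\frac{n-1}{h^2}\right)^{k-1}.\tag{11}$$

For these data, the sequence $\mathbf N^{(1)},\mathbf N^{(2)},\dots$ is periodic with period $k$.

*Proof:* The construction is given in Appendix C.

For instance, with $\kappa=1.01$ the NSE is always within one percent of the optimal cost. For $r\ge2$, a second solve can miss it by an arbitrarily large factor if the matrix is large enough.

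## IV. Finite SNR and Diagonal Loading

### A. Dependence on the SNR

Let again $\mathcal B=\mathcal C_{22}+\delta\mathcal I$. Scale the data so that $\|\mathbf Y_2\|=1$ and $s_r=\gamma$, and put

$$b=\kappa/\gamma,\qquad d=1+\delta.$$

Taking $\mathbf N_1=\mathbf 0$ in (3) shows that $J\le1/d$. We compare $V(\mathbf N)$ with $J$, and then $J$ with $V_*$.

Let $\boldsymbol\Delta=[\boldsymbol\Delta_1\ \boldsymbol\Delta_2]=\mathcal C[\mathbf 0\ \boldsymbol\Lambda]$. Then

$$\mathbf T=\boldsymbol\Delta_2+\delta\boldsymbol\Lambda,\qquad J=\|\boldsymbol\Delta\|^2_{\mathcal C^{-1}}+\delta\|\boldsymbol\Lambda\|^2.$$

Projecting $\mathbf T$ onto the range of $\mathbf Y_1$ and using (4) gives $\|\mathbf N_1\|\le\|\boldsymbol\Delta_2\|/\gamma$. Hence $\|\boldsymbol\Delta_1\mathbf N_1\|\le\|\boldsymbol\Delta\|^2/(2\gamma)\le bJ/2$. The matrix $\boldsymbol\Delta+[\mathbf 0,\ \delta\boldsymbol\Lambda-\boldsymbol\Delta_1\mathbf N_1]$ is feasible in (2), so

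$$\sqrt{V(\mathbf N)}\le\|\boldsymbol\Delta\|_{\mathcal C^{-1}}+\delta\|\boldsymbol\Lambda\|+\frac{bJ}2\le\sqrt{dJ}\left(1+\frac b{2d}\right).\tag{12}$$

The last step uses the Cauchy-Schwarz inequality and $J\le1/d$.

Next, we show that

$$\sqrt J\le\sqrt{V_*}+2bV_*/\sqrt d.\tag{13}$$

Let $\mathbf Q=[\mathbf Q_1\ \mathbf Q_2]$ be an optimal residual in (1), so that $1\le\|\mathbf Q\|^2\le\kappa V_*$. If $\|\mathbf Q\|>\gamma/2$, then $\kappa V_*\ge\gamma/2$, and (13) follows from $J\le1/d$.

Otherwise, write $\mathbf Y_1=\mathbf U_1\mathbf S_1$, where $\mathbf U_1$ has orthonormal columns and $\mathbf S_1$ is diagonal. The singular values of $\mathbf S_1-\mathbf U_1^T\mathbf Q_1$ are at least $\gamma/2$. Thus $\mathbf Y_1-\mathbf Q_1$ has rank $r$, and $(\mathbf Y-\mathbf Q)\tilde{\mathbf N}=\mathbf 0$ for some $\tilde{\mathbf N}$ of the form (3). Multiplying by $\mathbf U_1^T$ gives

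$$(\mathbf S_1-\mathbf U_1^T\mathbf Q_1)\tilde{\mathbf N}_1=\mathbf U_1^T\mathbf Q_2,$$

so $\|\mathbf Q_1\tilde{\mathbf N}_1\|\le2\|\mathbf Q_1\|\|\mathbf Q_2\|/\gamma\le bV_*$. Now insert $\mathbf Y\tilde{\mathbf N}=\mathbf Q_2+\mathbf Q_1\tilde{\mathbf N}_1$ into (3). Since $\|\mathbf Q_2\|_{\mathcal B^{-1}}\le\|\mathbf Q_2\|_{\mathcal C_{22}^{-1}}\le\|\mathbf Q\|_{\mathcal C^{-1}}$ and $\mathcal B\ge d\,\mathcal I$, we get (13).

Put $x=\sqrt{J/V_*}$. Multiplying (13) by $\sqrt J/V_*$ gives $x^2\le x+2b/d$. As $x\le(x^2+1)/2$, it follows that

$$J\le(1+4b/d)V_*.\tag{14}$$

From (12) and (14),

$$\frac{V(\mathbf N)}{V_*}\le(d+4b)\left(1+\frac b{2d}\right)^2.\tag{15}$$

For $\delta=0$, (6) also gives $V(\mathbf N)\le\kappa J$. This establishes the first part of the next result.

**Theorem 3:** The ratio of the NSE is at most

$$\Psi(\kappa,\gamma)=\left(1+\frac{4\kappa}\gamma\right)\min\left\{\kappa,\left(1+\frac\kappa{2\gamma}\right)^2\right\}.$$

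For every $M\ge N>r\ge2$, $\kappa\ge1$ and $\gamma>1$, this bound is attained up to an absolute constant factor.

*Proof:* The lower bound is shown in Appendix D.

For $r\ge2$ the worst case is thus of order $\kappa^2/\gamma$ when $1<\gamma\le\sqrt\kappa$, and of order $(\kappa/\gamma)^3$ when $\sqrt\kappa\le\gamma\le\kappa$. The NSE recovers the guarantee of the truncated SVD only when $\gamma$ reaches the order $\kappa^{2/3}$.

**Remark 2** For $r=1$, the worst case over all data is of order $\kappa^{3/2}$. Here the zero matrix gives $V(\mathbf N^{(1)})\le1+\gamma^2$, so the ratio is at most $2\kappa$ if $\gamma\le1$. It is at most $4\kappa$ if $J\le4V_*$. In the remaining case (13) gives $\sqrt J\le4bV_*$, whence

$$V(\mathbf N^{(1)})\le\sqrt{2\gamma^2\cdot\kappa J}\le6\kappa^{3/2}V_*.$$

A matching example is given in Appendix D. □

### B. Choice of Loading

The factor $(1+b/(2d))^2$ in (15) accounts for the change of the weighting during the step. It stays bounded if $\delta$ is proportional to $b$. We therefore define the *loaded NSE* by solving (3) with

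$$\mathcal B=\mathcal C_{22}+\frac{4\lambda_{\max}(\mathcal C)}{\gamma}\,\mathcal I,\tag{16}$$

and then applying (2) with the original $\mathcal C$. The pre-conditioning SVD supplies $\gamma$, and $\lambda_{\max}(\mathcal C)$ can be computed off-line. The complexity is therefore that of the NSE.

Call an estimator of rank at most $r$ *sign-equivariant* if changing the signs of rows and columns of $\mathbf Y$, and transforming $\mathcal C$ accordingly, changes $\hat{\mathbf X}$ in the same way. The truncated SVD, every $\mathbf N^{(k)}$ and the loaded NSE have this property. So do ALS iterations started from them, as long as the iterates are unique.

**Theorem 4:** For all $M\ge N>r\ge1$, the ratio of the loaded NSE is at most

$$\min\{\kappa,\ 1+11\kappa/\gamma\}.$$

For every $\kappa\ge1$ and $\gamma>1$, each sign-equivariant estimator has worst-case ratio at least $\max\{1,\kappa/(2\gamma)\}$.

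*Proof:* The upper bound increases with $\kappa$, so we may take $\kappa$ to be the exact condition number. Then $\delta=4b$. With $y=b/(1+4b)\le1/4$, the bound (15) is

$$(1+8b)(1+y/2)^2\le(1+8b)\left(1+\tfrac{17}{16}y\right)\le1+8b+\tfrac{17}8b\le1+11b.$$

If $\kappa\le4$ or $\gamma\le16$, then (9) applies and the ratio is at most $\kappa$. Otherwise $1+11b<1+11\kappa/16<\kappa$.

For the lower bound, let $\mathbf Y$ be diagonal, with $r$ entries equal to $\gamma$, followed by a one and then zeros. Let $\mathcal C$ have eigenvalue $\kappa$ along $\mathbf K=\mathbf e_r\mathbf e_{r+1}^T+\mathbf e_{r+1}\mathbf e_r^T$ and $1$ elsewhere. Changing the signs of row $i$ and column $i$ together, or of row $i$ alone if $i>N$, preserves $(\mathbf Y,\mathcal C)$. A sign-equivariant estimate is therefore diagonal, and its cost is at least $1$. On the other hand, $\mathbf Y-\sqrt\gamma\,\mathbf K$ has rank $r$, so $V_*\le2\gamma/\kappa$. ∎

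The exact ML estimator escapes this lower bound because it chooses between symmetric optima.

### C. Mean Square Error

The preceding results make no assumption on the noise distribution. They also control the estimation error, and the growth with $\kappa^2$ is not confined to improbable data.

**Theorem 5:** Let $\mathbf X$ have rank $r$, and let $\mathbf E$ be zero-mean Gaussian with covariance $\mathcal C$ of condition number at most $\kappa$.

(a) We have $\mathrm E\|\hat{\mathbf X}-\mathbf X\|^2_{\mathcal C^{-1}}\le(1+\sqrt\rho)^2MN$, where $\rho=\rho(\kappa)$ for the NSE and $\rho=\kappa$ for the loaded NSE.

(b) Let $\mathcal C=\sigma^2\mathcal C_0$, with $\mathbf X$ and $\mathcal C_0$ fixed. For both estimators, the mean square error matrix of $\mathrm{vec}(\hat{\mathbf X})$ equals the Cramér-Rao Bound (CRB) plus $o(\sigma^2)$ as $\sigma\to0$.

(c) For $M=N=3$ and $r=2$, there is a family $(\mathbf X,\mathcal C)$ with $\kappa\to\infty$ along which the NSE has $\liminf\kappa^{-2}\,\mathrm E\|\hat{\mathbf X}-\mathbf X\|^2_{\mathcal C^{-1}}>0$.

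*Proof:* See Appendix E.

## V. Relation to Previous Work

The estimator, its pre-conditioning and its first-order efficiency are due to [1], and the nullspace form (2) of the ML criterion is used in [3], [4]. The analysis in [1] keeps $\mathbf X$ and the noise color fixed while the noise power tends to zero. Theorems 1–4 instead concern the fit at any SNR, relative to the global optimum. We are not aware of earlier sharp results of this kind for frozen-weight estimators.

Freezing the weighting goes back to IQML [5] and MODE [6] in frequency and direction estimation. The sequence $\mathbf N^{(k)}$ is the analogue of IQML for the present problem. IQML is known to be statistically inconsistent in general [7]. Theorem 2 describes a different effect, namely the loss of a deterministic guarantee that the first iterate possesses.

Other guarantees for weighted low-rank approximation concern entrywise weights. They assume incoherence and spectral conditions [8], or structure such as a weight matrix of low rank [9], [10]. For an unstructured $\mathcal C$, the natural benchmark is the elementary factor $\kappa$ of the truncated SVD. Theorem 4 never exceeds that factor, and reduces it to $O(1+\kappa/\gamma)$ without iterating.

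Two of our tools are classical. The chord bound on $\mathcal C^{-1}$ used in (8) is the usual device behind the Kantorovich inequality [11]. Diagonal loading is standard in adaptive array processing [12], and covariance inflation to cover a neglected second-order term is familiar from non-linear filtering [13]. The contribution here is the level (16) and its guarantee.

## VI. Numerical Examples

The numbers below are evaluated from the formulas. No simulations are involved.

**Example 1** *An extremal case*

For $\kappa=12$, Appendix A gives $\mathbf Y=\mathrm{diag}(1.683,\,1+\epsilon,\,1)$ and $r=2$. The noise follows (17), with $\mathbf K_2=\sqrt{11}\,\mathbf e_2\mathbf e_2^T$ and

$$\mathbf K_1=\begin{bmatrix}-1.260&0&2.121\\0&0&0\\-2.100&0&0.707\end{bmatrix}.$$

As $\epsilon\to0$, deleting the middle entry of $\mathbf Y$ costs $1/12$. The truncated SVD costs $23/24$. The NSE costs $4/3$, which is worse than its starting point and gives the ratio $\rho(12)=16$.

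**Example 2** *Strong clutter*

The rank-two clutter in [1, Example 2] has a condition number above $4\cdot10^4$. The table lists the rounded guarantees for $\kappa=4\cdot10^4$.

| $\gamma$ | Truncated SVD | NSE (Theorems 1, 3) | Loaded NSE (Theorem 4) |
|---|---|---|---|
| $1$ | $4\cdot10^4$ | $1.0\cdot10^8$ | $4\cdot10^4$ |
| $200$ | $4\cdot10^4$ | $8.2\cdot10^6$ | $2201$ |
| $4000$ | $4\cdot10^4$ | $1476$ | $111$ |
| $4\cdot10^6$ | $4\cdot10^4$ | $1.05$ | $1.11$ |

These are upper bounds over all clutter directions. They do not predict the typical behavior for the randomly drawn directions used in [1].

## VII. Conclusions

For $r\ge2$, the worst-case ratio of the pre-conditioned NSE is exactly $\kappa$ up to $\kappa=4$ and exactly $(1+\kappa/4)^2$ beyond. Subsequent ALS iterations leave the leading term $\kappa^2/16$ unchanged, and a second weighted solve has no dimension-free guarantee for any $\kappa>1$. A data-dependent diagonal loading restores the guarantee of the truncated SVD, improves on it as the SNR grows, and retains efficiency. The exact constant for $r=1$ and the best constant in Theorem 4 remain open.

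## Appendix

Most of the examples use white noise plus clutter,

$$\mathbf E=\mathbf G+\sum_ig_i\mathbf K_i,\tag{17}$$

where the entries of $\mathbf G$ and the $g_i$ are independent $\mathcal N(0,1)$, and the $\mathbf K_i$ are mutually orthogonal. Then $\mathcal C$ has eigenvalue $1+\|\mathbf K_i\|^2$ along $\mathbf K_i$ and $1$ elsewhere. Three observations are used repeatedly.

*Prediction.* If $\mathbf Y$ is diagonal, the first $r$ rows of $\mathbf{YN}$ are free in (3) and the others are fixed. In solve number $k$, the first $r$ rows of $\mathbf T$ are therefore the conditional mean of those of $\mathbf{EN}^{(k-1)}$, given that its other rows equal those of $\mathbf Y_2$.

*Padding.* A diagonal example extends to larger $r$, $n$ and $M$. Add large diagonal entries, zero columns and zero rows, and give all new entries independent noise of unit variance. By the prediction rule, the new entries of $\mathbf N_1$ and $\mathbf T$ vanish. Hence $V(\mathbf N^{(k)})$ and $\gamma$ are unchanged, and $V_*$ does not increase.

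*Test vectors.* Suppose that $n=1$ and $\boldsymbol\lambda\perp\mathbf K_i\mathbf N$ for all $i$. Then (2) and the Cauchy-Schwarz inequality give

$$V(\mathbf N)\ge\frac{(\boldsymbol\lambda^T\mathbf T)^2}{\|\boldsymbol\lambda\|^2\|\mathbf N\|^2}.\tag{18}$$

### A. Sharpness in Theorem 1

By padding, it suffices to take $M=N=3$ and $r=2$. Let $\mathbf Y=\mathrm{diag}(s,1+\epsilon,1)$ with $s>1$ and $\epsilon>0$, and let $\mathbf K_2=\sqrt{\kappa-1}\,\mathbf e_2\mathbf e_2^T$. Deleting the middle entry shows that $V_*\le(1+\epsilon)^2/\kappa$. Since $\epsilon$ is arbitrary, it remains to arrange $V(\mathbf N^{(1)})=\rho(\kappa)/\kappa$.

For $\kappa\le4$, take $\mathbf K_1=\mathbf 0$. Then $\mathbf N^{(1)}=\mathbf e_3$ and $V(\mathbf N^{(1)})=1$.

For $\kappa>4$, define the positive numbers $p,q,m$ by

$$p^2=\frac{\kappa^2}{2(\kappa+4)},\qquad q^2=\frac{\kappa-4}{\kappa+4},\qquad m=1+q^2=\frac{2\kappa}{\kappa+4},$$

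and put

$$\mathbf k_3=(p,0,q)^T,\qquad\boldsymbol\lambda=\frac{\mathbf e_3+q\mathbf k_3/2}m,\qquad\mathbf k_1=-\sqrt{\frac\kappa2}\,\frac{\boldsymbol\lambda}{\|\boldsymbol\lambda\|}.$$

Choose $\mathbf K_1=[\mathbf k_1\ \mathbf 0\ \mathbf k_3]$ and $s=2\|\boldsymbol\lambda\|\sqrt{\kappa/(\kappa+4)}$. Since $\|\mathbf k_3\|^2=\kappa/2-1$, we have $\|\mathbf K_1\|^2=\kappa-1$. The last entry of $\boldsymbol\lambda$ exceeds $3/4$, so $s>1$.

The prediction rule gives

$$\mathbf T=\frac{\mathbf e_3+q\mathbf k_3}m,\qquad\mathbf N^{(1)}=\left(\frac{pq}{ms},0,1\right)^T.$$

The matrix $\boldsymbol\Delta=[\mathbf 0\ \mathbf 0\ \mathbf T]$ is feasible in (2), and $\langle\mathbf K_1,\boldsymbol\Delta\rangle=q\kappa/(2m)$. Therefore

$$\mathcal C^{-1}\boldsymbol\Delta=\boldsymbol\Delta-\frac q{2m}\mathbf K_1=\boldsymbol\lambda\,(\mathbf N^{(1)})^T.$$

Thus $\boldsymbol\Delta$ is the minimizer in (2), and

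$$V(\mathbf N^{(1)})=\boldsymbol\lambda^T\mathbf T=\frac{1+q^2(1+\kappa/4)}{m^2}=\frac{(\kappa+4)^2}{16\kappa}.\qquad∎$$

### B. An ALS Fixed Point

Take $\mathbf Y=\mathrm{diag}(s,1+1/s,1)$ and $r=2$, with $s\to\infty$. Writing $u=Z_{11}+Z_{13}$, define an unnormalized $\mathcal C$ by

$$\begin{aligned}\|\mathbf Z\|^2_{\mathcal C^{-1}}={}&u^2+(Z_{31}-u/s)^2+Z_{33}^2+(Z_{13}/s-Z_{33})^2\\&+Z_{22}^2/(4s^2)+Z_{12}^2+Z_{21}^2+Z_{23}^2+Z_{32}^2.\end{aligned}$$

Evaluated at $\mathbf E$, these nine linear forms are independent with unit variance. Taking the limits of $\mathcal C^{-1}$ and $\mathcal C/s^2$ gives $\lambda_{\min}(\mathcal C)\to1/2$ and $\lambda_{\max}(\mathcal C)\sim4s^2$. Hence $\kappa\sim8s^2$.

The prediction rule gives $\mathbf T=(s,0,1)^T$ and $\mathbf N=(1,0,1)^T$. The matrix $\boldsymbol\Delta=\mathbf T\mathbf e_1^T$ is feasible in (2), and all the forms except $u$ vanish on it. Hence $\mathcal C^{-1}\boldsymbol\Delta=s\,\mathbf e_1\mathbf N^T$, so $\hat{\mathbf X}=\mathbf Y-\boldsymbol\Delta$ and $V(\mathbf N)=s^2$.

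This $\hat{\mathbf X}$ has rank two and a zero first row. Thus $\mathcal C^{-1}\boldsymbol\Delta$ is orthogonal to every matrix with the same row space or the same column space as $\hat{\mathbf X}$. Neither ALS half-step changes the estimate. Finally, $V_*\le(1+1/s)^2/(4s^2)$, so the ratio is at least $(4-o(1))s^4\sim\kappa^2/16$. Padding preserves all these properties. ∎

### C. Lower Bound in Theorem 2

By padding, take $r=k$ and $M=N$. Put $\ell=n-1$ and $\theta=c\sqrt\ell/h\ge1$, and let

$$\mathbf Y=\mathrm{diag}(h\theta^k,\ h\mathbf I_{k-1},\ 0,\ \mathbf I_\ell).$$

Define $\mathbf S$ by

$$\mathbf S\mathbf e_{k+1}=\mathbf e_k,\qquad\mathbf S\mathbf e_{k+1-i}=\mathbf e_{k-i}-\theta^{-i}\mathbf e_k\quad(1\le i<k),$$

with all other columns zero. Use the single clutter matrix

$$\mathbf K=\epsilon\Big(\mathbf S+\ell^{-1/2}\sum_{j>k+1}\mathbf e_j\mathbf e_j^T\Big),\qquad\epsilon^2=\frac{\kappa-1}{2k}.$$

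Since $\|\mathbf S\|^2\le2k-1$, we have $\|\mathbf K\|^2\le\kappa-1$. Also, $c=\epsilon^2/(1+\epsilon^2)$.

Suppose that $\mathbf N^{(i)}=[\mathbf z_i,\mathbf e_{k+2},\dots,\mathbf e_N]$, as holds for $\mathbf z_0=\mathbf e_{k+1}$. These columns are orthogonal, so the entries of $\mathbf{GN}^{(i)}$ are independent. Below row $k$, the amplitude $g$ enters $\mathbf{EN}^{(i)}$ only at the $\ell$ positions where $\mathbf Y_2$ has a one, each time with coefficient $\epsilon/\sqrt\ell$. Its conditional mean is therefore $\epsilon\sqrt\ell/(1+\epsilon^2)$. By the prediction rule, $\mathbf N^{(i+1)}$ has the same form, with

$$\mathbf Y\mathbf z_{i+1}=c\sqrt\ell\,\mathbf S\mathbf z_i=h\theta\,\mathbf S\mathbf z_i.$$

Induction gives

$$\mathbf z_i=\mathbf e_{k+1}+\theta^i\mathbf e_{k+1-i}\quad(1\le i<k),\qquad\mathbf z_k=\mathbf e_{k+1}+\mathbf e_1,\qquad\mathbf z_{k+1}=\mathbf z_1.$$

Every $\boldsymbol\Delta$ that is feasible in (2) for $\mathbf N^{(k)}$ satisfies $\|\boldsymbol\Delta\|^2\ge\|\mathbf Y\mathbf z_k\|^2/2$. Hence $V(\mathbf N^{(k)})\ge h^2\theta^{2k}/(2\kappa)$. As $V_*\le\ell$, this proves (11). ∎

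### D. Lower Bounds in Theorem 3 and Remark 2

If $\kappa<4$ or $b<1$, then $\Psi$ is bounded by an absolute constant, while every ratio is at least one. Assume therefore that $\kappa\ge4$ and $b\ge1$. Put $p=\sqrt{\kappa/2-1}$ and $s=\max\{\gamma,p/2\}$. Take $r=2$, $\mathbf Y=\mathrm{diag}(s,\gamma,1)$ and

$$\mathbf K_1=p(\mathbf e_1\mathbf e_3^T-\mathbf e_3\mathbf e_1^T)+\mathbf e_3\mathbf e_3^T,\qquad\mathbf K_2=\sqrt{\tfrac{\kappa-1}2}\,(\mathbf e_2\mathbf e_3^T+\mathbf e_3\mathbf e_2^T).$$

Both have squared norm $\kappa-1$. Subtracting $\sqrt\gamma(\mathbf e_2\mathbf e_3^T+\mathbf e_3\mathbf e_2^T)$ makes $\mathbf Y$ singular, so $V_*\le2/b$.

The prediction rule gives $\mathbf T=(p/2,0,1)^T$ and $\mathbf N=(t,0,1)^T$, where $t=p/(2s)\le1$. The vector $\boldsymbol\lambda=(pt-1,0,p)^T$ is admissible in (18), and $\|\boldsymbol\lambda\|^2\le2p^2$ because $p\ge1$. Since $pt\ge\min\{\sqrt\kappa/2,\,b/8\}$,

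$$V(\mathbf N)\ge\frac{(1+pt)^2}{16}\ge\frac1{256}\min\{\kappa,(1+b/2)^2\}.$$

The ratio is thus at least $\Psi/2560$, and padding covers the other dimensions.

For Remark 2, take $r=1$, $p\to\infty$ and

$$\mathbf Y=\mathrm{diag}(p/2,1),\qquad\mathbf K=\begin{bmatrix}0&p\\p&1\end{bmatrix},\qquad\kappa=2p^2+2.$$

Then $\mathbf T=(p/2,1)^T$ and $\mathbf N=(1,1)^T$. With $\boldsymbol\lambda=(p+1,-p)^T$, (18) gives $V(\mathbf N)\ge(1-o(1))p^2/16$. The polynomial $\det(\mathbf Y-g\mathbf K)=p(1-g)/2-g^2p^2$ has a root in $(0,(2p)^{-1/2})$, so $V_*\le1/(2p)$. The ratio is at least $(1-o(1))p^3/8$, which is of order $\kappa^{3/2}$. ∎

### E. Proof of Theorem 5

(a) Since $V_*\le\|\mathbf E\|^2_{\mathcal C^{-1}}$, the triangle inequality gives

$$\|\hat{\mathbf X}-\mathbf X\|_{\mathcal C^{-1}}\le(1+\sqrt\rho)\|\mathbf E\|_{\mathcal C^{-1}}.\tag{19}$$

Square this and take expectations.

(b) Write $\mathbf E=\sigma\mathbf E_0$ and fix $\mathbf E_0$. As $\sigma\to0$ we have $\gamma\to\infty$, so both ratios tend to one by Theorems 3 and 4. By (19), $(\hat{\mathbf X}-\mathbf X)/\sigma$ is bounded. Its limit points lie in the tangent space $\mathcal T$ of the rank-$r$ manifold at $\mathbf X$. Moreover,

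$$\limsup_{\sigma\to0}V_*\le\min_{\mathbf Z\in\mathcal T}\|\mathbf E_0-\mathbf Z\|^2_{\mathcal C_0^{-1}}.$$

Every limit point therefore attains this minimum, so it is the weighted projection of $\mathbf E_0$ onto $\mathcal T$. The covariance of that projection, multiplied by $\sigma^2$, is the CRB for $\mathrm{vec}(\mathbf X)$. Dominated convergence, justified by (19), proves the claim.

(c) Take $\mathbf X=\mathrm{diag}(p^2,0,p)$, $\mathbf K_1=p(\mathbf e_1\mathbf e_3^T+\mathbf e_3\mathbf e_1^T)$ and $\mathbf K_2=p\,\mathbf e_2\mathbf e_2^T$. Then $\kappa=1+2p^2$, and the weaker signal component is at the clutter level. Fix $(\mathbf G,g_1,g_2)$ with $g_1\ne0$ and $|g_2|>1$, and let $p\to\infty$. We work in the original coordinates.

With $\mathbf D=\mathrm{diag}(p^2,g_2p,p)$,

$$\mathbf D^{-1}\mathbf Y=\mathbf I+g_1\mathbf e_3\mathbf e_1^T+O(1/p),\tag{20}$$

so $p\mathbf Y^{-1}=\mathrm{diag}(0,1/g_2,1)+O(1/p)$. The smallest singular value $s_3=p+O(1)$ of $\mathbf Y$ is thus simple, with singular vectors $\mathbf u,\mathbf v=\mathbf e_3+O(1/p)$. The first rows of $\mathbf{Yv}=s_3\mathbf u$ and $\mathbf Y^T\mathbf u=s_3\mathbf v$ show that $pv_1$ and $pu_1$ tend to $-g_1$. Hence $\mathbf u^T\mathbf K_1\mathbf v\to-2g_1$, while $\mathbf u^T\mathbf K_2\mathbf v=O(1/p)$.

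The NSE uses $\mathcal B=\mathbf I+\sum_i\mathbf K_i\mathbf v\mathbf v^T\mathbf K_i^T$ and the constraint $\mathbf v^T\mathbf N=1$. By (4), $\boldsymbol\Lambda$ is parallel to $\mathbf u$, and therefore

$$\mathbf T=\frac{s_3\,\mathcal B\mathbf u}{\mathbf u^T\mathcal B\mathbf u}=\big(tp^2+o(p^2),\ O(1),\ O(p)\big)^T,\qquad t=\frac{-2g_1}{1+4g_1^2}\ne0.$$

Write $\mathbf N=(n_1,n_2,n_3)^T$. By (20), $\mathbf N=\mathbf Y^{-1}\mathbf T$ is bounded and $(n_1,n_2)\to(t,0)$. The constraint then gives $n_3\to1$. Using $\boldsymbol\lambda=(n_1,0,-n_3)^T$ in (18), we obtain

$$\liminf_{p\to\infty}\frac{V(\mathbf N)}{p^4}\ge\frac{t^4}{(1+t^2)^2}>0.$$

Finally, $\|\hat{\mathbf X}-\mathbf X\|_{\mathcal C^{-1}}\ge\sqrt{V(\mathbf N)}-\|\mathbf E\|_{\mathcal C^{-1}}$, and the last term stays bounded. The conditions on $(g_1,g_2)$ hold with probability above $0.3$, so Fatou's lemma completes the proof. ∎
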